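\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb, cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bY}{{\bf Y}}

\begin{document}
\title{A Short Proof of the Shannon Upper Bound\\ for the Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the upper bound of Tridenski and Somekh-Baruch on the error exponent of the
memoryless channel with additive generalized Gaussian noise of shape $q\geq 1$, under an $r$th power
constraint on each codeword, $r\geq 1$. The proof quantizes only the channel input and applies
Haroutunian's change of measure, so that no joint types are needed. As in the original theorem,
a positive rate slack and a moment constraint on the auxiliary channel are fixed, and the block length $n$
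is sufficiently large. The bound is obtained for all positive rates and all quantization steps $n^{-\alpha}$,
$0<\alpha<1$, with a remainder $O(n^{-\alpha}+n^{-(1-\alpha)/2})$ which is uniform in the rate.
\end{abstract}

\section{Introduction}\label{Int}

We consider the error exponent of a memoryless channel whose additive noise has a density proportional to
$\exp\{-\nu|z|^{q}\}$, when the average $r$th absolute power of each codeword is at most $s^{r}$, with
$q,r\geq 1$. The case $q=r=1$, of Laplace noise with an absolute value constraint, shows where the bound
comes from. For any input with $\E[|X|]\leq s$, the mutual information in nats satisfies
\begin{displaymath}
I(X;Y)\;\overset{a}{\leq}\;\ln\big(\nu\,\E[|Y|]\big)\;\overset{b}{\leq}\;\ln(1+\nu s),
\end{displaymath}
where in ($a$) the entropy of $Y$ is replaced by that of a Laplace variable with the same absolute moment,
and ($b$) is the triangle inequality. Step ($a$) is an instance of the Shannon upper bound
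\cite{Shannon48}, \cite{Dytso17}. Tridenski and Somekh-Baruch \cite[Theorem~1]{TS25} carried this bound over
from the capacity to the error exponent. They apply it to a two-parameter family of auxiliary channels,
with the input distribution ranging over types on the lattice $n^{-\alpha}\mathbb{Z}$.

Their proof, which builds on \cite{TS23}, quantizes both the input and the output, estimates the sizes
of joint type classes, and approximates a conditional density by a joint type with nearly the same
entropies. It takes fourteen lemmas and two appendices. We show that the output can be left unquantized.
For this we use the argument of Haroutunian \cite{Haroutunian68}, \cite[Theorem~2.5.3]{CsiszarKorner}:
a constant-composition code fails almost certainly on an auxiliary channel whose mutual information is below
the rate, and a change of measure turns this failure into a bound for the true channel.
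That argument was designed for a fixed finite input alphabet. Here the input letters are unbounded, and both
the composition and the auxiliary channel vary with $n$, so the strong converse has to be uniform.
Uniformity follows because a type $P$ with denominator $n$ has no atom smaller than $1/n$. Hence every
channel $v$ satisfies
\begin{equation}\label{eqKey}
v(y\,|\,x)\;\leq\; n\sum_{x'}P(x')\,v(y\,|\,x'),\qquad\text{whenever } P(x)>0,
\end{equation}
and its information density has a second moment of at most $1+\ln^{2}n$, however large the letters are.

The ingredients are known, and our contribution is to combine them into a short proof.
The strong converse by Chebyshev's inequality goes back to Wolfowitz \cite{Wolfowitz59},
\cite[Section~5.8]{Gallager68}, and logarithmic bounds on the moments of the information density
appear, e.g., in \cite{PPV10}. The classification of codewords by their quantized types is from \cite{TS23},
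which also points out the analogy with integer partitions. We count the types by the classical
generating-function bound for partitions \cite[Theorem~14.5]{Apostol76}. The final passage to a Lagrange
multiplier and to the Shannon upper bound follows \cite{TS25}.
A different route to sphere-packing bounds under cost constraints uses Augustin capacities and centers.
It was developed for general alphabets by Nakibo\u{g}lu \cite{Nakiboglu20}, and for finite-input
classical-quantum channels by Vazquez-Vilar \cite{VV27}. We do not need that theory.
Apart from textbook inequalities and elementary convexity, everything is proved below.

Sections~\ref{ComSys} and~\ref{Defs} set up the problem. Section~\ref{Main} states the theorem and deduces
it from a bound in terms of divergence and mutual information. That bound is proved in
Section~\ref{ErrExp}, using a count of types from Section~\ref{MOT} and a strong converse from
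Section~\ref{ConvLemma}.

\section*{Notation}

Boldface letters are vectors of length $n$. The type of a vector is the empirical distribution of its
components, and ${\cal P}_{n}({\cal X})$ is the set of types with denominator $n$ on an alphabet ${\cal X}$.
For a type $P$ and a conditional probability density function (PDF) $v$, we write $\E_{Pv}$ for the
expectation under $X\sim P$, $Y\sim v(\,\cdot\,|\,X)$, and we let $v_{Y}(y)\triangleq\sum_{x}P(x)v(y\,|\,x)$.
The conditional divergence and the mutual information are in nats:
\begin{displaymath}
D(v\,\|\,w\,|\,P)\triangleq\E_{Pv}\Big[\ln\frac{v(Y|X)}{w(Y|X)}\Big],\qquad
I(P,v)\triangleq\E_{Pv}\Big[\ln\frac{v(Y|X)}{v_{Y}(Y)}\Big].
\end{displaymath}
An infimum over the empty set is $+\infty$.

\section{Communication system}\label{ComSys}

Fix real numbers $q,r\geq 1$, $\nu,s>0$, and a logarithm base $b>1$. The channel is memoryless, with
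\begin{equation}\label{eqChannel}
w(y\,|\,x)\;\triangleq\;\frac{\nu^{1/q}}{2\Gamma(1+1/q)}\exp\{-\nu|y-x|^{q}\},\qquad x,y\in\mathbb{R}.
\end{equation}
A codebook ${\cal C}$ of rate $R>0$ consists of $M\triangleq\lfloor b^{nR}\rfloor$ vectors
$\bx(m)\in\mathbb{R}^{n}$ such that
\begin{equation}\label{eqPower}
\frac{1}{n}\sum_{k=1}^{n}|x_{k}(m)|^{r}\;\leq\;s^{r},\qquad m=1,\ldots,M.
\end{equation}
A decoder is any measurable function $g:\mathbb{R}^{n}\to\{0,1,\ldots,M\}$. Its decision regions
${\cal D}_{m}\triangleq g^{-1}(m)$ are disjoint. The error probability is
$P_{e}\triangleq\Pr\{g(\bY)\neq J\}$, where the message $J$ is uniform on $\{1,\ldots,M\}$ and $\bY$ is the
channel output for the input $\bx(J)$.

\section{Definitions}\label{Defs}

For $\alpha\in(0,1)$, let $\Delta\triangleq n^{-\alpha}$ and ${\cal X}_{n}\triangleq\Delta\mathbb{Z}$.
We denote by $x^{*}$ the result of rounding $x$ {\em toward zero} to a point of ${\cal X}_{n}$, and round
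vectors componentwise. Then $|x-x^{*}|\leq\Delta$ and $|x^{*}|\leq|x|$. By (\ref{eqPower}), the type of every
rounded codeword $\bx^{*}(m)$ belongs to
\begin{displaymath}
{\cal T}_{n}\;\triangleq\;\big\{P\in{\cal P}_{n}({\cal X}_{n}):\;\E_{P}[|X|^{r}]\leq s^{r}\big\}.
\end{displaymath}
For a type $P$ and $c>0$, we use the following convex set of auxiliary channels:
\begin{displaymath}
{\cal V}(P)\;\triangleq\;\big\{\text{conditional PDFs } v:\;\; v(y\,|\,x)\leq w(0\,|\,0)\;\;\forall x,y,\quad
\E_{Pv}[|Y-X|^{q}]\leq c\big\}.
\end{displaymath}
Its members satisfy $\ln[v(y\,|\,x)/w(y\,|\,x)]\leq\nu|y-x|^{q}$, and therefore
\begin{equation}\label{eqBoundedD}
0\;\leq\;D(v\,\|\,w\,|\,P)\;\leq\;\nu c,\qquad v\in{\cal V}(P).
\end{equation}
The auxiliary PDFs of \cite{TS25}, with parameters $\lambda\in(0,1]$, $\kappa\in\mathbb{R}$, $\eta>0$, are
\begin{displaymath}
p_{\lambda,\kappa}(y\,|\,x)\triangleq\frac{(\lambda\nu)^{1/q}}{2\Gamma(1+1/q)}\,e^{-\lambda\nu|y-\kappa x|^{q}},
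\qquad
p_{\eta}(y)\triangleq\frac{\eta^{1/r}}{2\Gamma(1+1/r)}\,e^{-\eta|y|^{r}}.
\end{displaymath}
The bound is expressed by the two functions
\begin{align}
d(P,\lambda,\kappa)\;&\triangleq\;\nu\,\E_{Pp_{\lambda,\kappa}}[|Y-X|^{q}]+\tfrac{1}{q}\ln(\lambda/e),
\label{eqd}\\
u(P,\lambda,\kappa)\;&\triangleq\;\tfrac{1}{r}\ln\big(re\,\E_{Pp_{\lambda,\kappa}}[|Y|^{r}]\big)
+\tfrac{1}{q}\ln(\lambda\nu/e)+\ln\tfrac{\Gamma(1+1/r)}{\Gamma(1+1/q)}.
\label{equ}
\end{align}

\section{Main result}\label{Main}

In this section we state the theorem and prove it with the help of Lemma~\ref{LemExponent}
of Section~\ref{ErrExp}.

\medskip

\begin{thm}[Shannon upper bound for the error exponent]\label{thmMain}
{\em Consider the system of Section~\ref{ComSys}, and fix $\alpha\in(0,1)$, $c>0$, and $\epsilon>0$.
There exist $n_{0}$ and a sequence $\delta_{n}=O(n^{-\alpha}+n^{-(1-\alpha)/2})$, depending only on
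$\alpha,s,c,\epsilon,q,\nu$ and the base $b$, such that for all $n>n_{0}$ and all $R>0$}
\begin{align}
&\sup_{\cal C}\;\sup_{g}\;\Big\{\!-\tfrac{1}{n}\log_{b}P_{e}\Big\}\nonumber\\
&\leq\;\max_{P\in{\cal T}_{n}}\;\sup_{\rho\geq 0}\;
\inf_{\substack{\lambda\in(0,1],\;\kappa\in\mathbb{R}:\\ \E_{Pp_{\lambda,\kappa}}[|Y-X|^{q}]\,\leq\,c}}
\bigg\{\frac{d(P,\lambda,\kappa)+\rho\,u(P,\lambda,\kappa)}{\ln b}-\rho(R-\epsilon)\bigg\}\;+\;\delta_{n}.
\label{eqMain}
\end{align}
\end{thm}

\medskip

\begin{IEEEproof}
Replacing $R$ and $\epsilon$ by $R\ln b$ and $\epsilon\ln b$, we may assume that $b=e$.
Take $n_{0}$ and $\delta_{n}$ from Lemma~\ref{LemExponent}, fix $n>n_{0}$, $R$, ${\cal C}$, $g$, and let
$P\in{\cal T}_{n}$ be the type provided by that lemma. Abbreviate $D(v)\triangleq D(v\,\|\,w\,|\,P)$ and
$I(v)\triangleq I(P,v)$, and define
\begin{displaymath}
F(t)\;\triangleq\;\inf\{D(v):\;v\in{\cal V}(P),\;I(v)\leq t\},\qquad t_{0}\triangleq R-\epsilon/2.
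\end{displaymath}
The function $F$ is nonincreasing. It is also convex, because ${\cal V}(P)$ is convex and, by the log-sum
inequality, so are $D(v)$ and $I(v)$. We have
\begin{align}
-\tfrac{1}{n}\ln P_{e}\;&\overset{a}{\leq}\;F(t_{0})+\delta_{n}\nonumber\\
&\overset{b}{\leq}\;\sup_{\rho\geq 0}\;\inf_{v\in{\cal V}(P)}\big\{D(v)+\rho\,[I(v)-R+\epsilon]\big\}+\delta_{n}
\nonumber\\
&\overset{c}{\leq}\;\sup_{\rho\geq 0}\;\inf_{\lambda,\,\kappa}
\big\{d(P,\lambda,\kappa)+\rho\,[u(P,\lambda,\kappa)-R+\epsilon]\big\}+\delta_{n},\nonumber
\end{align}
where the last infimum is constrained as in (\ref{eqMain}), and the steps are justified as follows.

($a$) is Lemma~\ref{LemExponent}.

($b$) If $I(v)\geq t_{0}$ for all $v\in{\cal V}(P)$, then the infimum is at least $\rho\epsilon/2$ and the
supremum is $+\infty$. Otherwise, by (\ref{eqBoundedD}), $F$ is finite in a neighborhood of $t_{0}$. It then
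has a supporting line at $t_{0}$, with some slope $-\rho\leq 0$, and for every $v\in{\cal V}(P)$
\begin{displaymath}
F(t_{0})\;\leq\;F(I(v))+\rho\,[I(v)-t_{0}]\;\leq\;D(v)+\rho\,[I(v)-R+\epsilon].
\end{displaymath}

($c$) Since $\lambda\leq 1$, each $v=p_{\lambda,\kappa}$ allowed in (\ref{eqMain}) belongs to ${\cal V}(P)$.
Under this channel $\lambda\nu|Y-\kappa X|^{q}$ has mean $1/q$, so that
\begin{equation}\label{eqEntropy}
\E_{Pv}[\ln v(Y|X)]\;=\;\tfrac{1}{q}\ln(\lambda\nu/e)-\ln\big(2\Gamma(1+1/q)\big).
\end{equation}
Together with (\ref{eqChannel}), this gives $D(v)=d(P,\lambda,\kappa)$. Next, the divergence of $v_{Y}$
from $p_{\eta}$ is nonnegative, and the choice $1/\eta=r\,\E_{Pv}[|Y|^{r}]$ yields
\begin{equation}\label{eqSUB}
-\E_{Pv}[\ln v_{Y}(Y)]\;\leq\;-\E_{Pv}[\ln p_{\eta}(Y)]
\;=\;\tfrac{1}{r}\ln\big(re\,\E_{Pv}[|Y|^{r}]\big)+\ln\big(2\Gamma(1+1/r)\big).
\end{equation}
Adding (\ref{eqEntropy}) and (\ref{eqSUB}), we obtain $I(v)\leq u(P,\lambda,\kappa)$.

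Maximization over $P\in{\cal T}_{n}$ removes the dependence on the code and gives (\ref{eqMain}).
\end{IEEEproof}

\medskip

{\em Remark:} Theorem~\ref{thmMain} contains \cite[Theorem~1]{TS25}. After substitution of (\ref{eqd}) and
(\ref{equ}), the objective function and the inner constraint of (\ref{eqMain}) are those of
\cite[Eq.~13]{TS25}, with $c=c_{XY}$. (For $c_{XY}\leq 0$ that bound is $+\infty$.)
The maximum in \cite{TS25} is over the larger set of types with $\E_{P}[|X|^{r}]\leq s^{r}+\epsilon$.
The statement there also requires $\alpha<r/(1+2r)$ and open decision regions, involves an output quantization
parameter $\beta$, and allows for one exceptional rate. None of these is needed here.
The explicit bounds \cite[Theorems~2--4]{TS25} are derived from that theorem by optimization over
$\lambda$ and $\kappa$, which we do not repeat.

\section{Method of types}\label{MOT}

The only fact about types that we need, besides (\ref{eqKey}), is that there are sub-exponentially many of them.

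\medskip

\begin{lemma}[Number of types]\label{LemTypes}
{\em $\;|{\cal T}_{n}|\;\leq\;N_{n}\triangleq\exp\big\{4\sqrt{s\,n^{1+\alpha}}\big\}$.}
\end{lemma}

\medskip

\begin{IEEEproof}
A type $P\in{\cal T}_{n}$ is determined by the nonnegative integers $a_{i}\triangleq nP(i\Delta)$, $i\neq 0$.
By Jensen's inequality $\E_{P}[|X|]\leq s$, that is, $\sum_{i}|i|a_{i}\leq L\triangleq s\,n^{1+\alpha}$.
Hence for any $t>0$
\begin{displaymath}
|{\cal T}_{n}|\;\leq\;e^{tL}\prod_{i\neq 0}\;\sum_{a\geq 0}e^{-t|i|a}
\;=\;e^{tL}\prod_{i\geq 1}(1-e^{-ti})^{-2}.
\end{displaymath}
Expanding the logarithm in a power series, we find
\begin{displaymath}
-\sum_{i\geq 1}\ln(1-e^{-ti})\;=\;\sum_{k\geq 1}\frac{1}{k(e^{tk}-1)}\;\leq\;\sum_{k\geq 1}\frac{1}{tk^{2}}
\;\leq\;\frac{2}{t}.
\end{displaymath}
Thus $\ln|{\cal T}_{n}|\leq tL+4/t$, and we take $t=2/\sqrt{L}$.
\end{IEEEproof}

\section{Converse lemma}\label{ConvLemma}

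The next lemma is a strong converse whose constants depend neither on the type nor on the auxiliary channel.

\medskip

\begin{lemma}[Correct decoding on an auxiliary channel]\label{LemConverse}
{\em Let ${\cal M}$ be a nonempty set of messages whose rounded codewords all have the type $P$, and let $v$
be a conditional PDF. Let ${\sf V}$ be the law of $(J,\bY)$ under which $J$ is uniform on ${\cal M}$ and,
given $J=m$, the vector $\bY$ has the PDF $\prod_{k}v(y_{k}\,|\,x_{k}^{*}(m))$. Then for any decoder $g$
and any $\tau>0$}
\begin{equation}\label{eqConverse}
{\sf V}\{g(\bY)=J\}\;\leq\;\frac{1+\ln^{2}n}{n\tau^{2}}+\frac{e^{n(I(P,v)+\tau)}}{|{\cal M}|}.
\end{equation}
\end{lemma}

\medskip

\begin{IEEEproof}
For $P(x)>0$ and $v(y\,|\,x)>0$, let $z=z(x,y)\triangleq v(y\,|\,x)/v_{Y}(y)$. By (\ref{eqKey}), $z\leq n$.
Since $z\ln^{2}z\leq 4e^{-2}<1$ for $0<z<1$, we obtain
\begin{displaymath}
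\int v(y\,|\,x)\ln^{2}z\;dy\;\leq\;\ln^{2}n+\int_{\{0<z<1\}}v_{Y}(y)\,z\ln^{2}z\;dy\;\leq\;\ln^{2}n+1.
\end{displaymath}
Given $J$, the sum $S\triangleq\sum_{k}\ln z(x_{k}^{*}(J),Y_{k})$ has independent terms, mean $nI(P,v)$, and
variance at most $n(1+\ln^{2}n)$. Put $\gamma\triangleq n(I(P,v)+\tau)$. By Chebyshev's inequality,
${\sf V}\{S>\gamma\}$ is at most the first term of (\ref{eqConverse}).
Where $S\leq\gamma$, the conditional PDF of $\bY$ is at most $e^{\gamma}\prod_{k}v_{Y}(y_{k})$.
As the decision regions are disjoint,
\begin{displaymath}
{\sf V}\{g(\bY)=J,\;S\leq\gamma\}\;\leq\;\frac{e^{\gamma}}{|{\cal M}|}\sum_{m\in{\cal M}}
\int_{{\cal D}_{m}}\prod_{k=1}^{n}v_{Y}(y_{k})\,d\by\;\leq\;\frac{e^{\gamma}}{|{\cal M}|}.
\end{displaymath}
Adding the two bounds proves the lemma.
\end{IEEEproof}

\section{Error exponent}\label{ErrExp}

It remains to return from the auxiliary channel to the true one. In this section $b=e$.
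With $N_{n}$ from Lemma~\ref{LemTypes}, define
\begin{align}
\theta_{n}&\triangleq\frac{16(1+\ln^{2}n)}{n\epsilon^{2}}+2N_{n}e^{-n\epsilon/4},\qquad
\xi_{n}\triangleq\nu\big[(c^{1/q}+\Delta)^{q}-c\big],\nonumber\\
\delta_{n}&\triangleq 2\nu c\,\theta_{n}+2\xi_{n}+\tfrac{1}{n}\ln(4N_{n}).\nonumber
\end{align}
Since $\alpha<1$, we have $\theta_{n}=O(n^{-1}\ln^{2}n)$ and $\delta_{n}=O(n^{-\alpha}+n^{-(1-\alpha)/2})$.
Choose $n_{0}$ so that $\theta_{n}\leq 1/2$ for all $n>n_{0}$. None of these quantities depends on $R$.

\medskip

\begin{lemma}[Error exponent]\label{LemExponent}
{\em Let $n>n_{0}$ and $R>0$. For every codebook satisfying (\ref{eqPower}) there is a type
$P\in{\cal T}_{n}$ such that, for every decoder and every $v\in{\cal V}(P)$ with $I(P,v)\leq R-\epsilon/2$,}
\begin{displaymath}
-\tfrac{1}{n}\ln P_{e}\;\leq\;D(v\,\|\,w\,|\,P)+\delta_{n}.
\end{displaymath}
\end{lemma}

\medskip

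\begin{IEEEproof}
Let $P$ be a most frequent type among the rounded codewords, and let ${\cal M}$ be the set of the corresponding
messages. By Lemma~\ref{LemTypes}, $|{\cal M}|\geq M/N_{n}\geq e^{nR}/(2N_{n})$.
Let ${\sf V}$ be as in Lemma~\ref{LemConverse}. Let ${\sf W}$ be the law under which $J$ is uniform on
${\cal M}$ and $\bY$ is the output of the true channel for the {\em unrounded} input $\bx(J)$.
The error event ${\cal E}\triangleq\{g(\bY)\neq J\}$ satisfies
\begin{equation}\label{eqTwoLaws}
P_{e}\;\geq\;{\sf W}({\cal E})/N_{n},\qquad {\sf V}({\cal E})\;\geq\;1-\theta_{n}.
\end{equation}
The first inequality discards the messages outside ${\cal M}$, and the second is Lemma~\ref{LemConverse}
with $\tau=\epsilon/4$.

Write $D(v)\triangleq D(v\,\|\,w\,|\,P)$ and
$A\triangleq\E_{Pv}[|Y-X|^{q}]=\frac{1}{n}\E_{\sf V}\big[\|\bY-\bx^{*}(J)\|_{q}^{q}\big]$.
The divergence between the two laws is bounded as follows:
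\begin{align}
\tfrac{1}{n}D({\sf V}\,\|\,{\sf W})\;&\overset{a}{=}\;
D(v)+\nu\Big(\tfrac{1}{n}\E_{\sf V}\big[\|\bY-\bx(J)\|_{q}^{q}\big]-A\Big)\nonumber\\
&\overset{b}{\leq}\;D(v)+\nu\big[(A^{1/q}+\Delta)^{q}-A\big]
\;\overset{c}{\leq}\;D(v)+\xi_{n},\label{eqDiv}
\end{align}
where ($a$) uses $\ln[w(y\,|\,x^{*})/w(y\,|\,x)]=\nu(|y-x|^{q}-|y-x^{*}|^{q})$;
($b$) is Minkowski's inequality with $|x-x^{*}|\leq\Delta$;
and ($c$) holds because $A\leq c$ and $(t+\Delta)^{q}-t^{q}$ is nondecreasing in $t\geq 0$.

On the other hand, the log-sum inequality on ${\cal E}$ and its complement, together with the bound $\ln 2$
on the binary entropy, gives
\begin{equation}\label{eqDPI}
D({\sf V}\,\|\,{\sf W})\;\geq\;{\sf V}({\cal E})\ln\frac{1}{{\sf W}({\cal E})}-\ln 2.
\end{equation}
Combining (\ref{eqTwoLaws})--(\ref{eqDPI}), we conclude that
\begin{displaymath}
-\frac{1}{n}\ln P_{e}\;\leq\;\frac{D(v)+\xi_{n}+(\ln 2)/n}{1-\theta_{n}}+\frac{\ln N_{n}}{n}
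\;\leq\;D(v)+\delta_{n},
\end{displaymath}
where the last step uses $1/(1-\theta_{n})\leq 1+2\theta_{n}\leq 2$ and the bound $D(v)\leq\nu c$ of
(\ref{eqBoundedD}).
\end{IEEEproof}

\begin{thebibliography}{12}

\bibitem{Shannon48}
C.~E.~Shannon, ``A mathematical theory of communication,''
{\em Bell System Technical Journal}, vol.~27, pp.~379--423, 623--656, 1948.

\bibitem{Dytso17}
A.~Dytso, R.~Bustin, H.~V.~Poor, and S.~Shamai, ``On additive channels with generalized Gaussian noise,''
in {\em Proc. IEEE International Symposium on Information Theory}, Aachen, Germany, 2017.

\bibitem{TS25}
S.~Tridenski and A.~Somekh-Baruch, ``The Shannon upper bound for the error exponent,''
arXiv:2509.08425, 2025.

\bibitem{TS23}
S.~Tridenski and A.~Somekh-Baruch, ``The method of types for the AWGN channel,''
{\em Entropy}, vol.~27, no.~6, 621, 2025; arXiv:2307.13322.

\bibitem{Haroutunian68}
E.~A.~Haroutunian, ``Bounds for the exponent of the probability of error for a semicontinuous memoryless
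channel,'' {\em Problemy Peredachi Informatsii}, vol.~4, no.~4, pp.~37--48, 1968.

\bibitem{CsiszarKorner}
I.~Csisz\'ar and J.~K\"orner, {\em Information Theory: Coding Theorems for Discrete Memoryless Systems},
Academic Press, 1981.

\bibitem{Wolfowitz59}
J.~Wolfowitz, ``Strong converse of the coding theorem for semicontinuous channels,''
{\em Illinois Journal of Mathematics}, vol.~3, pp.~477--489, 1959.

\bibitem{Gallager68}
R.~G.~Gallager, {\em Information Theory and Reliable Communication}, Wiley, 1968.

\bibitem{PPV10}
Y.~Polyanskiy, H.~V.~Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,''
{\em IEEE Trans. on Information Theory}, vol.~56, no.~5, pp.~2307--2359, 2010.

\bibitem{Apostol76}
T.~M.~Apostol, {\em Introduction to Analytic Number Theory}, Springer, 1976.

\bibitem{Nakiboglu20}
B.~Nakibo\u{g}lu, ``The sphere packing bound for memoryless channels,''
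{\em Problems of Information Transmission}, vol.~56, no.~3, 2020; arXiv:1804.06372.

\bibitem{VV27}
G.~Vazquez-Vilar, ``Error exponents for classical-quantum channels via the cost-constrained Petz--Augustin
capacity,'' arXiv:2612.46661.

\end{thebibliography}

\end{document}
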